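# Complete and Robust Relational Reasoning With Epistemic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning about disjunctive relations is difficult for models that store only one vector per entity. Khalid and Schockaert (2025) showed that their Epistemic GNN (EpiGNN) can simulate directional algebraic closure, an approximation of the algebraic closure algorithm. We strengthen this result in two ways. First, we determine exactly for which qualitative calculi an EpiGNN can compute the full closure. This is possible when the relations satisfy a Helly property, as they do in RCC-8 and the Interval Algebra. In every other case it is impossible for all message passing networks conditioned on the head entity, whatever their depth, width and precision. Second, we make the simulation robust. On graphs of bounded degree and arbitrary size, a single EpiGNN with positive weights computes the closure with a fixed prediction margin, even if its weights are perturbed and its embeddings are rounded in every layer.

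## 1 Introduction

A model reasons systematically if the rules it has acquired keep working as problem instances grow. For spatial and temporal relations, the standard symbolic method is algebraic closure, which maintains a set of candidate relations for every pair of entities. The EpiGNN (Khalid and Schockaert, 2025) only tracks how each entity relates to one head entity. The main theoretical result about this model (their Proposition 2, formalized as Proposition 4) is that, for suitable weights, the non-zero coordinates of the embeddings follow a procedure called *directional algebraic closure*.

This leaves two questions open. *When does tracking a single head entity lose information?* Directional closure was shown to be sound, but not to be complete, nor to be the best that message passing can do. *Does the simulation survive imprecision?* It relies on weights that are exactly zero, and on telling zero apart from numbers that become arbitrarily small.

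We answer both questions without changing the architecture. We only add self-loops and inverse edges to the input graph, which does not change its logical content. Our contributions are as follows:

- We prove a dichotomy that covers all calculi and all sets of possibly disjunctive edge labels. Either an EpiGNN with one coordinate per relation computes the full closure, or no head-conditioned network does. The positive case builds on known results about distributive subalgebras. The main new ingredient is the converse.
- We simulate directional closure, for any composition table, on an open set of weights. The tolerance, numerical precision and margin do not depend on the size of the graph or the number of layers.
- We deduce that one fixed EpiGNN answers all entailed RCC-8 queries on graphs of bounded degree, and likewise for the Interval Algebra (IA). Linear-time preprocessing removes the degree bound.

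## 2 Reasoning in relational domains

### 2.1 Calculi and entailment

A *composition table* on a finite set $\mathcal R$ of relations assigns a set $r\circ s\subseteq\mathcal R$ to all $r,s\in\mathcal R$. We assume an identity relation with $\mathrm{id}\circ r=r\circ\mathrm{id}=\{r\}$, which can always be adjoined. We identify $r$ with $\{r\}$ and write $XY=\bigcup\{r\circ s\mid r\in X,s\in Y\}$. Two sets *meet* if they intersect.

The table is a *calculus* if the following hold for some domain $\mathcal D$:

- $\mathcal R$ is a partition of $\mathcal D\times\mathcal D$ that is closed under inverses, and $\mathrm{id}$ is equality;
- the composition of the binary relations $r$ and $s$ is the union of the members of $r\circ s$.

IA is a calculus, and the RCC-8 table also has such a representation (Bodirsky and Wölfl, 2011). We write $\hat X$ for the set of inverses of the relations in $X$.

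We fix a family $\Gamma$ of non-empty subsets of $\mathcal R$, called *labels*. It contains all singletons and, for a calculus, is closed under inverses. A fact $S(e,f)$, with $S\in\Gamma$, states that one of the relations in $S$ holds between the entities $e$ and $f$. Khalid and Schockaert (2025) consider singleton labels only.

A set of facts $\mathcal F$ over a finite set of entities $\mathcal E$ will always contain $\mathrm{id}(e,e)$ for every $e$. Except in Proposition 2, where this is not needed, it also contains $\hat S(f,e)$ whenever it contains $S(e,f)$.

For a calculus, a *model* of $\mathcal F$ is a map $\omega:\mathcal E^2\to\mathcal R$ such that $\omega(f,e)$ is the inverse of $\omega(e,f)$, $\omega(e,g)\in\omega(e,f)\circ\omega(f,g)$ for all $e,f,g$, and $\omega(e,f)\in S$ for every fact $S(e,f)$. We call $\mathcal F$ *consistent* if it has a model. Let $M_{ef}$ be the set of values $\omega(e,f)$ over all models. A consistent $\mathcal F$ entails $r(e,f)$ iff $M_{ef}=\{r\}$.

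### 2.2 Algebraic closure

**Full closure.** Initialize $X_{ef}$ as the intersection of the labels from $e$ to $f$, or as $\mathcal R$ if there are none. Then apply $X_{ef}\leftarrow X_{ef}\cap X_{eg}X_{gf}$ until nothing changes. From now on, $X_{ef}$ denotes the result.

**Directional closure.** Fix a head entity $h$. Let $X_h^{(0)}=\{\mathrm{id}\}$, let $X_e^{(0)}=\mathcal R$ for $e\ne h$, and let
$$X_e^{(l)}=X_e^{(l-1)}\cap\bigcap\{X_f^{(l-1)}S\mid S(f,e)\in\mathcal F\}.$$
Write $X_e$ for the limit, and $L\le|\mathcal R||\mathcal E|$ for the number of steps needed to reach it at all entities. For a calculus, induction on the refinement steps gives
$$M_{he}\subseteq X_{he}\subseteq X_e\subseteq X_e^{(l)}.\tag{1}$$

**The Helly property.** Let $\Lambda$ be the closure of $\Gamma\cup\{\emptyset,\mathcal R\}$ under composition and intersection. A *conflict* is a triple of members of $\Lambda$ that meet pairwise but have no common element. We call $\Gamma$ *Helly* if there is no conflict. For a calculus, this holds iff composition distributes over non-empty intersections in $\Lambda$ (Long and Li, 2015, Theorem 1).

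## 3 Epistemic GNNs for complete reasoning

We consider the forward EpiGNN, which is the subject of the original expressivity result. Embeddings are probability vectors in $\mathbb R^n$. Initially, $\mathbf h^{(0)}=(1,0,\dots,0)$ and all other embeddings are uniform. They are updated by
$$\mathbf e^{(l)}=\psi\big(\{\mathbf e^{(l-1)}\}\cup\{\phi(\mathbf f^{(l-1)},\mathbf S)\mid S(f,e)\in\mathcal F\}\big),\qquad \phi(\mathbf x,\mathbf y)=\sum_{i,j}x_iy_j\mathbf a_{ij},$$
where the argument of $\psi$ is a multiset. The architecture fixes $\mathbf a_{1j}=\text{one-hot}(j)$. The trainable weights are the probability vectors $\mathbf S$ for $S\in\Gamma$ and $\mathbf a_{ij}$ for $i\ne1$.

The operators $\psi_{\min}$ and $\psi_\odot$ take the component-wise minimum and product, respectively, and then normalize. The smoothed product $\psi_\varepsilon$, which is used in practice, adds $\varepsilon$ to each coordinate before normalizing. For a query $(h,?,t)$, the model predicts the $r\in\mathcal R$ that minimizes $\mathrm{CE}(\mathbf t,\mathbf r)=-\sum_jr_j\log t_j$.

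**Expressivity.** We compare EpiGNNs with arbitrary *head-conditioned networks*. In such a network, the initial state of $e$ depends only on whether $e=h$. Each layer applies an arbitrary function to the state of $e$, the multiset of (label, source state) pairs of its incoming facts, and the multiset of all states. The functions and the depth may depend on $|\mathcal E|$ and $|\mathcal F|$. The answer for $(h,t)$ is read from the final state of $t$. This includes NBFNet (Zhu et al., 2021) and forward EpiGNNs with any number of facets.

**Proposition 1.** *Fix a calculus and a set of labels $\Gamma$.*

*(a) If $\Gamma$ is Helly, there is an EpiGNN with coordinates indexed by $\mathcal R$ such that the following holds, both for $\psi_{\min}$ and for $\psi_\odot$. For every consistent $\mathcal F$, every $e$ and every $l\ge|\mathcal E|-1$,*
$$\operatorname{supp}\mathbf e^{(l)}=X_e^{(l)}=X_{he}=M_{he}.$$

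*(b) If $\Gamma$ is not Helly, there are consistent $\mathcal F$ and $\mathcal F'$ over the same entities, and entities $h,t$, with $\mathrm{id}\notin X_{ht}$ for $\mathcal F$ and $\mathrm{id}\in M_{ht}$ for $\mathcal F'$, such that every head-conditioned network gives $t$ the same state on both inputs in every layer. Hence no such network computes $X_{ht}$ or $M_{ht}$ on all consistent inputs.*

Long and Li (2015, Proposition 3 and Section 4) report that the singletons generate a distributive subalgebra in RCC-8 and in IA, so (a) applies to both. They also report, based on computer enumeration, that each has exactly two maximal distributive subalgebras. Head-conditioned networks can thus handle a set of disjunctive RCC-8 or IA labels precisely when it lies within one of these.

**Example 1.** For points on a line, $(\le,\ge,\ne)$ is a conflict. The facts $h\le u_i$, $t_i\ge u_i$ and $t_i\ne u_i$, for $i\in\{1,2\}$, entail $h<t_1$. Now replace $t_i\ge u_i$ by $t_{3-i}\ge u_i$. Message passing cannot detect this change, yet $h=t_1=u_2=0$ and $u_1=t_2=1$ is now a solution.

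Conflicts can also arise from singleton labels. Relate two points of the plane by the signs of $x$, $y$ and $x+y$, where $(x,y)$ is their difference. The half-planes $x>0$, $y>0$ and $x+y<0$ are each a composition of three rays, and they form a conflict.

**Robustness.** Statements about supports do not provide a margin. Consider the original construction with $\psi_\odot$, on a directed chain of three $\mathsf{tpp}$ facts. The relation $\mathsf{tpp}$ remains possible at the last entity, but its coordinate tends to 0 as layers are added, because the incoming messages favor $\mathsf{ntpp}$ by a fixed factor. With $\psi_\varepsilon$, the embedding of the head itself drifts to the uniform vector.

A different construction avoids these problems. A *$\delta$-perturbed run* with $\psi_\varepsilon$ allows two kinds of adversarial error in every layer. Each coordinate of each message may change by up to $\delta$. Each pooled embedding may be replaced by a probability vector that differs from it by at most $\varepsilon/6$ per coordinate. By bilinearity of $\phi$, this covers replacing all trainable vectors by probability vectors within $L_1$-distance $\delta/2$. It also covers rounding to a fixed number of bits.

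**Proposition 2.** *Fix any composition table, a set of labels $\Gamma$ and an integer $\Delta\ge1$. There are an EpiGNN of dimension $2|\Lambda|+|\Gamma|$ with strictly positive trainable weights, distinct coordinates $[Z]$ for $Z\in\Lambda$, and constants $\delta,\varepsilon_0,K,\kappa>0$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$, and let $\mathcal F$ have in-degree at most $\Delta$ and satisfy $X_h\neq\emptyset$. In every $\delta$-perturbed run with $\psi_\varepsilon$, for every $e$ and every $l\ge K(L+1)\log(1/\varepsilon)$:*

*(a) Every coordinate of $\mathbf e^{(l)}$ other than $[X_e]$ is at most $K\varepsilon$.*

*(b) If $X_e=\{s\}$, then $\mathrm{CE}(\mathbf e^{(l)},\mathbf r)-\mathrm{CE}(\mathbf e^{(l)},\mathbf s)\ge\kappa\log(1/\varepsilon)$ for all $r\in\mathcal R\setminus\{s\}$. This remains true if $\mathbf r$ and $\mathbf s$ are replaced by probability vectors within $\delta$ in each coordinate.*

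For consistent inputs we have $X_h\ne\emptyset$ by (1). Fixing $\varepsilon$ and using Proposition 1(a), we obtain the following.

**Corollary.** *Fix a calculus, a Helly set of labels, a degree bound and any desired margin. There are an $\varepsilon>0$ and a non-empty open set of EpiGNN weights such that, on every consistent input within the degree bound, the largest coordinate of each embedding identifies $M_{he}$ from layer $O(|\mathcal E|)$ onwards. Every entailed relation is then predicted with the desired margin.*

For singleton labels, $\Lambda$ has 29 non-empty members in IA and at most 41 in RCC-8 (Long and Li, 2015; Li et al., 2015). The dimension is thus 73 for IA and at most 92 for RCC-8.

**The degree bound.** Proposition 2 would be false without a degree bound. With positive weights, all message entries are bounded away from 1. For a large enough in-degree, their product is negligible compared with $\varepsilon$, and the embedding is nearly uniform.

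However, every input can be reduced to $\Delta=4$ in linear time. Replace each entity by a chain of copies, one per incoming fact, with $\mathrm{id}$-facts in both directions between consecutive copies and a loop at each copy. Outgoing facts may leave from any copy, and any copy of $h$ serves as the head. The directional closure is the greatest solution of $X_h\subseteq\{\mathrm{id}\}$ and $X_e\subseteq X_fS$ for $S(f,e)\in\mathcal F$. The chains force all copies to have the same set, so the closure is unchanged.

## 4 Related work

**Qualitative reasoning.** Li et al. (2015) studied distributive subalgebras of RCC-5 and RCC-8. They showed that the closure of a consistent network is then minimal and is obtained by intersecting compositions along paths. Long and Li (2015) extended minimality to other calculi and proved the Helly characterization. Proposition 1(a) combines these ideas with the weights of Khalid and Schockaert (2025), and we include its proof to be self-contained. Directional closure is also closely related to one step of peek arc consistency (Bodirsky and Chen, 2010). These works do not give lower bounds for general message passing.

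**Limits of message passing.** Indistinguishability through graph covers goes back to Angluin (1980). Huang et al. (2023) characterized conditional message passing by a relational Weisfeiler–Leman test. The closest analogue of Proposition 1 is due to Butti and Dalmau (2021): anonymous networks decide satisfiability for a finite-domain constraint language iff it has symmetric polymorphisms of all arities. In our problem, domains may be infinite, the head is distinguished, and both hard instances must be consistent. Das et al. (2025) observed empirically that EpiGNNs struggle when reasoning goes beyond paths.

**Extrapolation.** Nerem et al. (2025) and Wittig et al. (2026) give conditions under which a small regularized training loss forces a GNN to follow algorithms such as Bellman–Ford on larger graphs. Proposition 2 concerns a different issue, namely preventing errors from accumulating over arbitrarily many layers. Its proof treats $\psi_\varepsilon$ as a multiplicative update with mixing, similar to the fixed-share update of Herbster and Warmuth (1998).

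## 5 Conclusions

For computing algebraic closure in a qualitative calculus, forward EpiGNNs succeed whenever any head-conditioned network does, and the Helly property determines when this happens. In those cases, complete reasoning needs neither exact weights nor a precision that grows with the graph.

**Limitations.** We show that suitable weights exist, not that training finds them. Proposition 2 concerns product pooling, its constants are conservative, and $|\Lambda|$ may be exponential in $|\mathcal R|$. The lower bound concerns computing the set of possible relations. It does not cover the forward-backward model, nor the setting where a unique relation is promised to be entailed.

## A Completeness: Proof of Proposition 1(a)

In a calculus, subsets of $\mathcal R$ can be viewed as binary relations on $\mathcal D$. Composition is therefore associative and monotone, inversion reverses products, and $\Lambda$ is closed under inverses. We also have:

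- **(L1)** $XY$ meets $Z$ iff $\hat XZ$ meets $Y$ iff $Z\hat Y$ meets $X$.
- **(L2)** $X$ meets $Y$ iff $\mathrm{id}\in\hat XY$ iff $\mathrm{id}\in X\hat Y$. In that case, inserting $\hat XY$ or $X\hat Y$ into a product can only enlarge it.

In particular, every non-empty $X$ is a total and surjective relation on $\mathcal D$, and $\mathcal RX=X\mathcal R=\mathcal R$.

For a walk $p$, let $\mathrm{lab}(p)$ be the composition of its labels, which is $\{\mathrm{id}\}$ for the empty walk. Let $P_{ef}$ be the intersection of $\mathrm{lab}(p)$ over all simple paths from $e$ to $f$, or $\mathcal R$ if there are none.

**Lemma 1.** *If $\Gamma$ is Helly and $\mathcal F$ is consistent, then $P_{ef}=M_{ef}$.*

*Proof.* Every model satisfies $\omega(e,f)\in\mathrm{lab}(p)$ for each walk $p$ from $e$ to $f$. Hence $\emptyset\ne M_{ef}\subseteq P_{ef}$, and the label of every closed walk contains $\mathrm{id}$. Removing a closed subwalk can thus only shrink a label. It follows that $P_{ef}$ is also the intersection over all walks.

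Suppose $X,Y,Z\in\Lambda$ and $Y$ meets $Z$. If $s\in XY\cap XZ$, then $\hat Xs$ meets both $Y$ and $Z$ by (L1). By the Helly property it meets $Y\cap Z$, so $s\in X(Y\cap Z)$. Composition therefore distributes over non-empty intersections, on both sides by inversion. This gives
$$P_{eg}\subseteq P_{ef}P_{fg},\tag{2}$$
since the right side is either $\mathcal R$ or an intersection of labels of walks from $e$ to $g$. Note also that any pairwise meeting family in $\Lambda$ has a common element, as we can repeatedly replace two members by their intersection.

Call $\omega:\mathcal E'\times\mathcal E'\to\mathcal R$ a *partial model* if it satisfies the inverse and composition conditions and $\omega(b,c)\in P_{bc}$ for all $b,c\in\mathcal E'$. Every $s\in P_{ef}$ defines a partial model on $\{e,f\}$, and a partial model on $\mathcal E$ is a model. It thus suffices to extend a partial model to one more entity $v$.

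Put $T_b=P_{bv}$ for $b\in\mathcal E'$. By (2),
$$\omega(b,c)\in T_b\hat T_c\quad\text{for all }b,c\in\mathcal E'.\tag{3}$$
Fix $a\in\mathcal E'$. Since $\omega(a,c)\in\omega(a,b)\omega(b,c)\subseteq\omega(a,b)T_b\hat T_c$, the sets $\omega(a,b)T_b$ meet pairwise by (L1). Let $r$ be a common element. Taking $b=a$ shows that $r\in T_a$, and (L1) gives $\omega(a,c)\in r\hat T_c$ for all $c$. Replacing $T_a$ by $\{r\}$ therefore preserves (3).

Do this for each $a$ in turn. Let $\omega(a,v)$ be the remaining element of $T_a$, let $\omega(v,a)$ be its inverse, and let $\omega(v,v)=\mathrm{id}$. The composition conditions involving $v$ follow from (3), (L1) and (L2). ∎

*Proof of Proposition 1(a).* Make $\mathrm{id}$ the first coordinate. Let $\mathbf S$ be uniform on $S$, and let $\mathbf a_{rs}$ be uniform on $r\circ s$. The support of $\phi(\mathbf x,\mathbf S)$ is then $(\operatorname{supp}\mathbf x)S$, and both pooling operators intersect supports. By induction, $\operatorname{supp}\mathbf e^{(l)}=X_e^{(l)}$. These sets are non-empty by (1), so normalization is always defined.

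Another induction gives $X_e^{(l)}\subseteq\mathrm{lab}(p)$ for every walk $p$ from $h$ to $e$ of length at most $l$. For $l\ge|\mathcal E|-1$ we obtain $X_e^{(l)}\subseteq P_{he}=M_{he}$, and (1) completes the proof. ∎

## B Limits of message passing: Proof of Proposition 1(b)

We want to generalize Example 1, which requires a special kind of conflict. Call a conflict $(A,B,C)$ *twisted* if $(A\cap C)\hat BC$ meets $A\cap B$.

Reordering a conflict need not make it twisted. For instance, in the calculus of translations of $\mathbb Z_3^2$, the two-element subsets of $\{(0,0),(1,0),(0,1)\}$ form a conflict that is not twisted in any order. The following lemma is the key step.

**Lemma 2.** *If $\Lambda$ contains a conflict, then it contains a twisted conflict.*

*Proof.* Suppose that conflicts exist but none is twisted. Write $X\to Y$ if $X\hat YX=X$.

Call a member of a conflict *saturated* if every strictly larger member of $\Lambda$ meets the intersection of the other two. As $\Lambda$ is finite, any member can be enlarged to a saturated one. A saturated member stays saturated in any conflict where the intersection of the other two is a superset of what it was.

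*Claim 1. No conflict $(X,Y,Z)$ satisfies $X\to Y\to Z$.*

Otherwise $\hat Y=\hat YZ\hat Y$, so $X=X\hat YX=X\hat YZ\hat YX\supseteq Z$ by (L2). Then $X\cap Y\cap Z=Y\cap Z\ne\emptyset$.

*Claim 2. Let $(A,B,C)$ be a conflict with $B$ saturated and $B\not\to C$. Put $C_1=(A\cap C)\hat BC$. Then $C_1\supseteq A\cap C$, the triple $(A,B,C_1)$ is a conflict, and $C_1\cap B\cap C\neq\emptyset$.*

The inclusion follows from (L2), so $C_1$ meets $A$ and $C$. The set $B\hat CB$ strictly contains $B$ and therefore meets $A\cap C$. By (L1), $C_1$ meets $B$. Since $(A,B,C)$ is not twisted, $C_1$ is disjoint from $A\cap B$. Thus $(A,B,C_1)$ is a conflict.

If $C_1\cap B\cap C$ were empty, then $(C_1,B,C)$ would be a conflict. It would be twisted, because $(C_1\cap C)\hat BC$ contains $C_1$ and hence meets $C_1\cap B$.

*Claim 3. Let $(A,B,C_0)$ be a conflict with $B$ saturated. There is a conflict $(A,B,C)$, with $B$ and $C$ saturated, such that either $B\to C$, or both $C\to A$ and $C\to B$.*

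Among the conflicts $(A,B,C)$ with $A\cap C\supseteq A\cap C_0$, choose one that maximizes $|A\cap C|$ and, subject to this, $|C|$. Then $B$ and $C$ are saturated. Put $U=A\cap C$ and $V=A\cap B$, and assume $B\not\to C$.

By Claim 2, we can enlarge $U\hat BC$ to a set $D$ that is saturated in the conflict $(A,B,D)$. We have $A\cap D\supseteq U$, so $A\cap D=U$ by the choice of $C$.

We show that $D\to A$. If not, apply Claim 2 to $(B,D,A)$. With $A_1=V\hat DA$, it shows that $(B,D,A_1)$ is a conflict and that $W=D\cap A_1$ meets $D\cap A=U$. In particular, $W$ meets $C$. From $\hat D\supseteq\hat CB\hat U$ and (L2) we get
$$A_1\supseteq V\hat CB\,\hat UA\supseteq V\hat CB,\qquad\text{and hence}\qquad W\hat BA_1\supseteq W\,\hat BV\,\hat CB\supseteq W\hat C\,B\supseteq B.$$
Thus $W\hat BA_1$ meets $D\cap B$. This says that the conflict $(D,B,A_1)$ is twisted, a contradiction.

We conclude that $D\to A$. Using (L2) again,
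$$D=D\hat AD\supseteq D\,\hat AU\,\hat BC\supseteq D\hat B\,C\supseteq C.$$
Since $C$ is saturated, $D=C$. All these inclusions are then equalities, so $C\to A$ and $C\to B$. This proves Claim 3.

Now saturate the middle member of any conflict and apply Claim 3. After swapping $B$ and $C$ if necessary, we obtain a conflict $(A,B,C)$ with $B\to C$ and $C$ saturated. Applying Claim 3 to $(B,C,A)$ gives a conflict $(B,C,A')$ with $C\to A'$ or $A'\to B$. Thus $B\to C\to A'$ or $A'\to B\to C$, contradicting Claim 1. ∎

*Proof of Proposition 1(b).* Every non-empty $Z\in\Lambda$ is the value of a term built from labels and $\mathcal R$. We turn this term into a set of facts $G_Z(x,y)$, using fresh inner entities:

- a label $S$ becomes $\{S(x,v),\mathrm{id}(v,y)\}$;
- $\mathcal R$ becomes the empty set;
- compositions are connected in series, and intersections in parallel.

By induction on the term, algebraic closure derives $X_{xy}\subseteq Z$. Moreover, any values for $x,y$ in $\mathcal D$ that are related by $Z$ extend to values for the inner entities that satisfy all these facts.

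Let $(A,B,C)$ be a twisted conflict. For $i\in\{1,2\}$, both $\mathcal F$ and $\mathcal F'$ contain $G_A(h,u_i)$ and $G_C(t_i,u_i)$. In addition, $\mathcal F$ contains $G_B(t_i,u_i)$, while $\mathcal F'$ contains $G_B(t_{3-i},u_i)$ on the same inner entities. Add loops and inverse facts, and let $t=t_1$.

Both sets are consistent. Choose $d,d',d''\in\mathcal D$ with $(d,d')\in A$ and $(d'',d')\in B\cap C$. Assign $d$ to $h$, $d'$ to both $u_i$, and $d''$ to both $t_i$. Extending this to the inner entities induces a model.

For $\mathcal F$, algebraic closure gives $X_{ht_1}\subseteq A(\hat B\cap\hat C)$. Since $A\cap B\cap C=\emptyset$, this excludes $\mathrm{id}$ by (L2).

Because the conflict is twisted, there are $d_0,\dots,d_3\in\mathcal D$ with
$$(d_0,d_1)\in A\cap C,\quad(d_2,d_1)\in B,\quad(d_2,d_3)\in C,\quad(d_0,d_3)\in A\cap B.$$
Assign $d_0$ to both $h$ and $t_1$, $d_1$ to $u_1$, $d_2$ to $t_2$, and $d_3$ to $u_2$. This extends to a solution of $\mathcal F'$, so $\mathrm{id}\in M_{ht_1}$ for $\mathcal F'$.

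Finally, partition the entities into $\{h\}$ and the pairs of corresponding copies for $i=1,2$. For each entity, the multiset of (label, class of source) pairs of its incoming facts depends only on its own class, and is the same in $\mathcal F$ and $\mathcal F'$. By induction on the layers, the state of an entity depends only on its class and is the same for both inputs. ∎

## C Robustness: Proof of Proposition 2

We represent a set of relations by a single coordinate. Messages mildly reward large sets and penalize sets that contain excluded relations, so that repeated multiplication selects the largest admissible set. The difficulty is that the uniform initialization puts mass on sets that are too small, and these send unjustified penalties. We cancel those penalties using a second copy of each coordinate.

Throughout, constants depend only on the table, $\Gamma$ and $\Delta$.

### C.1 Construction

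For each $Z\in\Lambda$ we use a *main* coordinate $[Z]$ and a *shadow* coordinate $[Z]'$. Together these are the *set coordinates*, and $Z_j$ denotes the set belonging to such a coordinate $j$. For each $S\in\Gamma$ we also use a *label* coordinate $\langle S\rangle$. The first coordinate is $[\{\mathrm{id}\}]$. Put
$$q=|\Lambda|,\quad n=2q+|\Gamma|,\quad H=2|\mathcal R|+1,\quad\alpha=4\Delta H+2,\quad\beta=1+2\alpha q^2,\quad\eta=\frac1{n\beta},\quad c=\frac2{4q+1}.$$
Define rewards $w([Z])=2|Z|+1$ and $w([Z]')=2|Z|$, which lie in $[0,H]$. Define penalties
$$d(Y,Z)=|\{W\in\Lambda\mid Y\subseteq W,\ Z\not\subseteq W\}|,$$
which lie in $[0,q]$ and are monotone in $Z$. For a label $S$, a coordinate $i$ and a set coordinate $j$, let
$$u_S(i,j)=\begin{cases}w(j)-\alpha\,d(YS,Z_j)&\text{if }i=[Y],\\ \beta\,w(j)&\text{if $i$ is not a main coordinate.}\end{cases}$$

**Lemma 3.** *For all sufficiently small $\gamma>0$, there are positive trainable weights such that, for every probability vector $\mathbf x$ and every set coordinate $j$,*
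$$\phi(\mathbf x,\mathbf S)_j=c\Big(1+\gamma\sum_ix_iu_S(i,j)\Big),$$
*while the label coordinates of $\phi(\mathbf x,\mathbf S)$ lie between a positive constant and $3c/4$.*

*Proof.* Let $\mathbf p_{S,i}$ have the entry $c(1+\gamma u_S(i,j))$ at each set coordinate $j$. The remaining mass is $b_{S,i}=c/2+O(\gamma)$. For $i\ne1$, spread it uniformly over the label coordinates. For $i=1$, spread it according to $\pi_S$, the average of the uniform distribution on labels and the point mass at $S$.

By linearity, it suffices to achieve $\phi(\text{one-hot}(i),\mathbf S)=\mathbf p_{S,i}$. Setting $\mathbf S=\mathbf p_{S,1}$ does this for $i=1$.

For $i\ne1$ we have $\mathbf p_{S,i}=\mathbf p+O(\gamma)$, where $\mathbf p$ is a fixed positive probability vector. Put $\mathbf a_{ij}=\mathbf p$ for set coordinates $j$, and $\mathbf a_{i\langle S'\rangle}=\mathbf p+\mathbf v_{iS'}$, where
$$\sum_{S'\in\Gamma}\pi_S(S')\,\mathbf v_{iS'}=\frac{\mathbf p_{S,i}-\mathbf p}{b_{S,1}}\qquad\text{for all }S\in\Gamma.$$
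The matrix $(\pi_S(S'))$ has eigenvalues in $\{1,\frac12\}$, so this system has a unique solution. The solution is $O(\gamma)$, and the entries of each $\mathbf v_{iS'}$ sum to zero. For small $\gamma$, the $\mathbf a_{ij}$ are thus positive probability vectors, and they yield the required messages. ∎

Consider an entity $e$ in layer $l$ of a perturbed run. Its in-degree $D$ satisfies $1\le D\le\Delta$. Let $g_j$ be the product of the $j$-th coordinates of its incoming messages. For a set coordinate $j$,
$$\log g_j=D\log c+\gamma U(j)+O(\gamma^2+\delta),\qquad U(j)=\sum_{S(f,e)\in\mathcal F}\sum_if_i^{(l-1)}u_S(i,j).$$
Put $\lambda=e^{\gamma/2}>1$. We fix $\gamma$, and then $\delta\le c\gamma\alpha/4$, small enough that:

- the error term is at most $\gamma/4$ in absolute value;
- in each perturbed message, every set coordinate is at least $\lambda$ times every label coordinate;
- all perturbed message entries lie between a positive constant and 1, so $g_0\le g_j\le1$ for a constant $g_0>0$.

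We say that $j'$ *beats* $j$, at $e$ in layer $l$, if $g_{j'}\ge\lambda g_j$. Every set coordinate beats every label coordinate. For set coordinates,
$$U(j')-U(j)\ge1\quad\Longrightarrow\quad j'\text{ beats }j.\tag{4}$$
Beating is transitive and irreflexive. Hence, if all coordinates but one are beaten, the remaining one beats all others.

Assume $n\varepsilon\le1$. The normalizing constant $\nu$ then lies in $[g_0,2]$. Absorbing the pooling error into the additive term, we can write the update as
$$e_j^{(l)}=\frac{e_j^{(l-1)}g_j+z_j}{\nu},\qquad z_j\in\Big[\frac{2\varepsilon}3,\frac{4\varepsilon}3\Big].\tag{5}$$
In particular, $z_j\le2z_{j'}$ for all $j,j'$, and $e_j^{(l)}\ge\varepsilon/3$ for $l\ge1$.

### C.2 Comparing coordinates

Let $\theta(\varepsilon)=\sum_{m\ge0}\min(2\lambda^{-m},\,2\varepsilon g_0^{-m-1})$. By dominated convergence, $\theta(\varepsilon)\to0$ as $\varepsilon\to0$.

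**Lemma 4.** *If $j'$ beats $j$ at $e$ in layers $a+1,\dots,b$, and $e_{j'}^{(a)}>0$, then*
$$e_j^{(b)}\le\lambda^{-(b-a)}\,e_j^{(a)}/e_{j'}^{(a)}+\theta(\varepsilon).$$

*Proof.* Unrolling (5) writes $e_j^{(b)}$ as a term coming from $e_j^{(a)}$, plus one term for the $z_j$ added in each layer. The corresponding terms for $j'$ are non-negative and sum to at most 1. Comparing the initial terms gives the first summand. The term added in layer $b-m$ is at most $2\lambda^{-m}$ times its counterpart, and it is also at most $2\varepsilon g_0^{-m-1}$. ∎

Call a main coordinate $[Z]$ *unsound* at $e$ if $X_e\not\subseteq Z$. Call a coordinate *spurious* at $e$ if it is unsound, a shadow or a label coordinate.

**Lemma 5.** *For every spurious coordinate at $e$, there is a coordinate that beats it at $e$ in all layers.*

*Proof.* For label coordinates this has been noted. We have $u_S(i,[Z])-u_S(i,[Z]')\ge1$ for all $i$, so $[Z]$ beats $[Z]'$ by (4).

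For an unsound $[Z]$ at $e$, let $Z^+$ be the smallest member of $\Lambda$ containing $Z\cup X_e$. We show by induction on $l$, for all entities together, that $[Z^+]'$ beats $[Z]$ in layer $l\geq 1$ and that
$$e^{(l)}_{[Z]}\le2e^{(l)}_{[Z^+]'}.\tag{6}$$
For $l=0$, (6) holds for uniform vectors. It also holds at $h$, where only the sound coordinate $[\{\mathrm{id}\}]$ is non-zero.

Assume (6) for $l-1$ and consider a fact $S(f,e)$. Since $Z\subsetneq Z^+$, we have $w([Z^+]')-w([Z])\ge1$. We bound $u_S(i,[Z^+]')-u_S(i,[Z])$ in three cases.

- If $i=[Y]$ is sound at $f$, then $YS\supseteq X_fS\supseteq X_e$. A member of $\Lambda$ containing $YS$ thus contains $Z$ iff it contains $Z^+$. The penalties are equal, and the difference is at least 1.
- If $i$ is unsound at $f$, the difference is at least $1-\alpha q$.
- If $i$ is not a main coordinate, the difference is at least $\beta$.

Let $\sigma$ be the total mass of $\mathbf f^{(l-1)}$ on shadow coordinates. By (6), its unsound coordinates have total mass at most $2q\sigma$. The fact $S(f,e)$ therefore contributes at least
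$$1-2\alpha q^2\sigma+(\beta-1)\sigma=1$$
to $U([Z^+]')-U([Z])$. Hence $[Z^+]'$ beats $[Z]$ in layer $l$. Now (6) for $l$ follows from (5) and $z_j\le2z_{j'}$. ∎

An embedding is *confined* to $Y\in\Lambda$ if all its coordinates are at most $\eta$, except possibly the main coordinates $[Z]$ with $Z\subseteq Y$.

**Lemma 6.** *Suppose that after layer $l-1$ all embeddings are confined to $\mathcal R$, and that of $f$ is confined to $Y_0$. Let $S(f,e)\in\mathcal F$ and $W=Y_0S$. For every $Z\in\Lambda$ with $Z\not\subseteq W$, the coordinate $[Z\cap W]$ beats $[Z]$ at $e$ in layer $l$.*

*Proof.* We bound $U([Z\cap W])-U([Z])$. Each embedding has mass at most $n\eta$ outside the main coordinates. The rewards thus contribute at least $-H-\beta Hn\eta=-2H$ per incoming fact.

All penalty contributions are non-negative, by monotonicity of $d$. For $Y\subseteq Y_0$, the set $W$ is counted in $d(YS,Z)$ but not in $d(YS,Z\cap W)$. These coordinates $[Y]$ have total mass at least $1-n\eta\ge\frac12$ at $f$. The difference is therefore at least $\alpha/2-2\Delta H=1$, and (4) applies. ∎

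### C.3 Convergence

*Proof of Proposition 2.* Choose an integer $T_0\ge1$ with $\lambda^{-T_0}\le\eta/2$. Choose $\varepsilon_0\le1/n$ such that all $\varepsilon\le\varepsilon_0$ satisfy
$$\varepsilon+\theta(\varepsilon)\le\eta/2\qquad\text{and}\qquad2\varepsilon T_0g_0^{-T_0}\le\eta/4.$$
Put $T=\lceil\log_\lambda(3/\varepsilon^2)\rceil$.

*Step 1: spurious coordinates become small.* An entity $e\ne h$ starts from the uniform vector. By Lemmas 4 and 5, its spurious coordinates are at most $\eta$ for all $l\ge T_0$. In particular, its embedding is then confined to $\mathcal R$.

*Step 2: the head keeps its state.* We show that, for all $l\ge T_0$, every coordinate of $\mathbf h^{(l)}$ other than the first is at most $\eta$. These coordinates start at 0, so by (5) they are at most $2\varepsilon T_0g_0^{-T_0}\le\eta/4$ in layer $T_0$. The first coordinate is then at least $\frac12$.

Suppose the claim holds in layers $T_0,\dots,l-1$. Apply Lemma 6 to the loop $\mathrm{id}(h,h)$, using Step 1. It shows that each $[Z]$ with $Z\not\subseteq\{\mathrm{id}\}$ is beaten in layers $T_0+1,\dots,l$. Since $X_h=\{\mathrm{id}\}$, every other coordinate except the first is spurious, and is beaten by Lemma 5. The first coordinate therefore beats all others in these layers. Lemma 4 bounds them in layer $l$ by $\eta/2+\theta(\varepsilon)\le\eta$.

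*Step 3: the closure is propagated.* We show by induction on $m$ that $\mathbf e^{(l)}$ is confined to $X_e^{(m)}$ for all $e$ and all $l\ge T_0+mT$. Steps 1 and 2 give the case $m=0$.

Let $Z\not\subseteq X_e^{(m+1)}$. If $Z\not\subseteq X_e^{(m)}$, the induction hypothesis applies. Otherwise $Z\not\subseteq W=X_f^{(m)}S$ for some fact $S(f,e)$. By Lemma 6, $[Z\cap W]$ beats $[Z]$ in every layer after $T_0+mT$. As all coordinates are at least $\varepsilon/3$, Lemma 4 gives
$$e^{(l)}_{[Z]}\le3\lambda^{-T}/\varepsilon+\theta(\varepsilon)\le\eta\qquad\text{for }l\ge T_0+(m+1)T.$$

*Step 4: the error becomes $O(\varepsilon)$.* Let $*=[X_e]$. From layer $T_0+LT$ onwards, every other coordinate of $e$ is at most $\eta$ by Steps 1–3, so $e_*^{(l)}\ge\frac12$. In all later layers every other coordinate is also beaten, either by Lemma 5 or by Lemma 6 applied to $\mathrm{id}(e,e)$. Hence $*$ beats them all. For $j\ne*$, the ratio $y^{(l)}=e_j^{(l)}/e_*^{(l)}\le1$ then satisfies, by (5),
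$$y^{(l)}\le y^{(l-1)}/\lambda+3\varepsilon/g_0.$$
It follows that $e_j^{(l)}\le\varepsilon+3\varepsilon/(g_0(1-\lambda^{-1}))$ for all $l\ge T_0+(L+1)T$. Since $T=O(\log(1/\varepsilon))$, this proves (a).

*Step 5: the margin.* Let $X_e=\{s\}$. We now have $e_*^{(l)}\ge\frac12$, and all other coordinates lie in $[\varepsilon/3,K\varepsilon]$. Uniformly over probability vectors $\mathbf v$,
$$\mathrm{CE}(\mathbf e^{(l)},\mathbf v)=(1-v_*)\log(1/\varepsilon)+O(1).$$
By the construction in Lemma 3, the vector of a relation $r$ satisfies
$$r_*=c\big(1+\gamma(3-\alpha\,d(\{r\},\{s\}))\big).$$
The penalty is 0 for $r=s$. For $r\ne s$ it is at least 1, as witnessed by $W=\{r\}$. Hence $s_*-r_*\ge c\gamma\alpha$, and this difference is still at least $c\gamma\alpha/2$ after perturbing both vectors by $\delta$. Decreasing $\varepsilon_0$ to absorb the $O(1)$ terms proves (b), with $\kappa=c\gamma\alpha/4$. ∎
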